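# Forecast Combination with Nested Latent Groups: Fast Rates without Group Recovery and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well $N$ forecasts or assets can be combined from $T$ observations when their latent groups may be impossible to recover. We consider variance-covariance (VC) matrices generated by shocks to an unknown family of nested groups. The number of groups, their sizes, their separation and the depth of the hierarchy are unrestricted. We construct weights whose risk exceeds the Bates–Granger optimum by at most $\mathrm{polylog}(NT)/T$, roughly the square of the rate previously available. For bounded depth and $N\ge T$, the minimax rate is exactly $(\log N)/T$. Under the planted clique hypothesis, no polynomial-time rule improves polynomially on $T^{-1/2}$, even with two groups. Nesting cannot be dropped: with two groups and unrestricted covariances between them, no rule is uniformly consistent when $N\ge T$.

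## 1 Introduction

Let $\Sigma$ be the VC matrix of $N$ forecast errors or asset returns. The optimal forecast combination of Bates and Granger (1969) and the minimum variance portfolio both attain
$$Q(\Sigma):=\min_{w'\mathbf 1_N=1}w'\Sigma w. \tag{1.1}$$
A *rule* maps $T$ observations to weights $\widehat w$ that sum to one. We evaluate it by its out-of-sample regret
$$\mathrm{Reg}(\widehat w):=\widehat w'\Sigma\widehat w-Q(\Sigma). \tag{1.2}$$

When $N$ is as large as $T$, small regret requires structure. Shi, Su and Xie (2025, hereafter SSX) argue that latent groups supply it, and that one can benefit from the groups without identifying them. Their $\ell_2$-relaxation approaches $Q(\Sigma)$ when there are $K$ groups of comparable sizes and the $K\times K$ core matrix of group covariances is well conditioned. Their error bound is at best of order $K^3\sqrt{(\log N)/(N\wedge T)}$.

Those conditions require few groups, a constant distance apart. The idea of bypassing classification matters most in the opposite situation, where groups are numerous, unbalanced and too close to tell apart. We study that situation for *nested* groups: each group receives its own shock, and any two groups are disjoint or one contains the other. When $N=T$, the worst-case expected regret has the following order.

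| Latent structure | Best rule | Best polynomial-time rule |
|---|---|---|
| Nested, fixed depth $\ge3$ | $(\log T)/T$ | $T^{-1/2+o(1)}$ |
| Nested, any depth | between $(\log T)^2/T$ and $(\log T)^7/T$ | $T^{-1/2+o(1)}$ |
| Two groups, unrestricted core | $1$ | $1$ |

The main result is the upper bound in the first two rows (Theorem 1). The model has up to $2N-1$ variance parameters and an unknown tree, yet up to logarithms it costs as little as one unknown parameter. The lower bounds are Theorems 2–4. Only the computational lower bound $T^{-1/2+o(1)}$ relies on the planted clique hypothesis.

**Literature Review.** Shi and Wang (2025) extend $\ell_2$-relaxation to factor models without groups. Liao, Shi and Zheng (2025) adapt it to synthetic control with a slowly growing number of balanced groups. Both need conditions on factor strength. Without such conditions, the benchmark for our model is the no-short-sale bound $\sqrt{(\log N)/T}$ of Fan, Zhang and Yu (2012). For large $N$, this is also the optimal rate of unstructured convex aggregation (Tsybakov, 2003).

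Hierarchies are widely used in portfolio construction; see Tola et al. (2008), López de Prado (2016) and, for recent structural results, Noguer i Alonso (2026). We know of no minimax regret theory for them. Our VC matrices are the ultrametric matrices (Dellacherie, Martínez and San Martín, 2014), which are the covariances of Brownian motion on a tree (Felsenstein, 1973). Their electrical interpretation is classical. Prediction without structure recovery has been studied for fully observed tree Ising models by Bresler and Karzand (2020) and Boix-Adserà, Bresler and Koehler (2021). Their guarantees concern low-order marginals, whereas our internal nodes are latent and our prediction uses all $N$ variables.

Our computational bound follows the approach of Berthet and Rigollet (2013). It borrows the Gaussianization of Ma and Wu (2015) and the random rotation of Brennan, Bresler and Huleihel (2018). Detecting a spike by regressing one coordinate on the others is an idea of Bresler, Park and Persu (2018).

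**Organization.** Section 2 defines the model and the rule, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs.

**Notation.** Throughout, $N,T\ge2$, $[N]:=\{1,\dots,N\}$ and $\lambda:=\log(NT)$. The indicator vector of a set $G$ is $\mathbf 1_G$, and $\|u\|_A:=(u'Au)^{1/2}$. We write $x\lesssim y$ or $x=O(y)$ if $x\le Cy$ for an absolute constant $C$. Finally, $\mathrm{clip}(x;a,b):=\min\{\max\{x,a\},b\}$.

## 2 Formulation

### 2.1 Nested Latent Groups

A family $\mathcal H$ of subsets of $[N]$ is *nested* if any two members are disjoint or ordered by inclusion. Its *depth* is the largest number of members that contain one index. Let $\mathcal U_D$ consist of the matrices
$$\Sigma=\sum_{G\in\mathcal H}c_G\mathbf 1_G\mathbf 1_G',\qquad c_G\ge0,\qquad \max_i\Sigma_{ii}\le1, \tag{2.1}$$
where $\mathcal H$ is nested with depth at most $D$. Put $\mathcal U:=\bigcup_D\mathcal U_D$. The last condition in (2.1) only fixes the unit of measurement.

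**Example 1.** Let each forecast error be the sum of a common shock, a group shock and an idiosyncratic shock, all uncorrelated. Then $\Sigma\in\mathcal U_3$, whatever the partition and the variances.

**Example 2.** Suppose there are good and bad forecasters, and only the bad ones share an extra shock:
$$\Sigma=\tfrac14\left(I_N+\mathbf 1_N\mathbf 1_N'+a\mathbf 1_G\mathbf 1_G'\right),\qquad 0\le a\le1. \tag{2.2}$$
Apart from the idiosyncratic term, this is the structure in SSX's Example 4, which rationalizes the strategy of Diebold and Shin (2019).

**Example 3.** Returns that load equally on market, sector, industry and firm shocks satisfy (2.1), even if the classification is unobserved.

**Assumption 1.** The vectors $e_1,\dots,e_T$ are i.i.d. with mean zero and VC matrix $\Sigma$. For every $u$, the sub-Gaussian norm of $u'e_t$ is at most $\kappa\|u\|_\Sigma$.

An unknown mean can be removed by differencing disjoint pairs of observations.

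For $\Sigma\in\mathcal U$, problem (1.1) has a nonnegative solution (Appendix A.1). Minimizing the sample variance over nonnegative weights therefore gives regret at most $2\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|$. This is the polynomial-time benchmark $\sqrt{(\log N)/T}$.

### 2.2 Relaxation

We look for a nested matrix that satisfies two sets of relaxed moment conditions. Let $\tau:=C_0\sqrt{\lambda/T}$, where $C_0\ge1$ is a large constant depending only on $\kappa$, and let
$$\mathcal T:=\{\Sigma+T^{-1}(I_N+\mathbf 1_N\mathbf 1_N'):\Sigma\in\mathcal U\}.$$

> **Box 1. Nested relaxation**
>
> 1. Add independent Gaussian noise with VC matrix $T^{-1}(I_N+\mathbf 1_N\mathbf 1_N')$ to each observation. Split the sample in half, and compute the second-moment matrices $\widehat\Sigma_1$ and $\widehat\Sigma_2$.
> 2. Let $\mathcal C$ be the set of $A\in\mathcal T$ such that
> $$\big|\|u\|_A-\|u\|_{\widehat\Sigma_1}\big|\le\tfrac{\tau}{2}\|u\|_1\quad\text{for all }u. \tag{2.3}$$
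> From $\mathcal C$ alone, construct the set $\mathcal Z$ of $(NT)^{O(1)}$ test vectors in (A.7).
> 3. Choose $\widetilde\Sigma$ of smallest depth among the $A\in\mathcal C$ that satisfy
> $$\|(\widehat\Sigma_2-A)z\|_\infty\le\tau\sqrt m\,\|z\|_A \tag{2.4}$$
> for every $m\le1/\tau$ and every $z$ in the span of $m$ test vectors.
> 4. Return $\widehat w=\widetilde\Sigma^{-1}\mathbf 1_N/(\mathbf 1_N'\widetilde\Sigma^{-1}\mathbf 1_N)$. If no matrix qualifies, return equal weights.

The rule uses neither $D$ nor the number of groups. All the sets involved are semialgebraic, so the choices can be made measurably.

## 3 Theoretical Analysis

### 3.1 The Fast Rate

**Theorem 1.** Under Assumption 1, for every $D\ge1$ and every $\Sigma\in\mathcal U_D$, the weights in Box 1 satisfy
$$E\,\mathrm{Reg}(\widehat w)\le C_\kappa\min\{D^2,\lambda^6\}\,\frac{\lambda}{T},$$
where $C_\kappa$ depends only on $\kappa$.

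The benchmark $Q(\Sigma)$ uses full knowledge of the groups and the variances. In Example 1, the regret is $O(\log(NT)/T)$ even when there are far more groups than observations.

**Remark 1.** The set $\mathcal C$ may contain exponentially many trees, so the proof does not try to estimate the tree. It cuts each column of a nested matrix into simple pieces, called windows. The central step, Lemma S4, shows that the windows of all matrices in $\mathcal C$ have only polynomially many essentially different shapes. Condition (2.4) can then compare these shapes at the parametric rate. A final argument shows that every column carrying appreciable weight is essentially a sum of polylogarithmically many windows.

### 3.2 Statistical and Computational Limits

In this subsection the data are Gaussian, and infima run over all rules.

**Theorem 2.** There are absolute constants $c,C>0$ such that, if $D\ge3$ and $N\ge T\ge C\log N$, then
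$$\inf_{\widehat w}\sup_{\Sigma\in\mathcal U_D}E\,\mathrm{Reg}(\widehat w)\ge c\min\Big\{D,\log\frac{T}{\log N}\Big\}\frac{\log N}{T}.$$

In this range, Theorem 1 is therefore sharp up to constants for every fixed depth $D\ge3$. Unrestricted depth costs at least one more logarithm.

The *planted clique hypothesis* concerns a graph $G(n,1/2)$ with or without a clique planted on $\lceil n^\beta\rceil$ random vertices. It states that, for every $\beta<1/2$, no randomized polynomial-time test distinguishes the two cases with vanishing error probabilities. We let algorithms use real arithmetic and draw from standard continuous distributions.

**Theorem 3.** Assume the planted clique hypothesis, let $N=T$, and fix $\epsilon>0$. No randomized polynomial-time rule has expected regret at most $T^{-1/2-\epsilon}$ for all large $T$ and all matrices (2.2).

This covers $\ell_2$-relaxation, ridge, Lasso and agglomerative clustering, with any polynomial-time tuning. For such rules, the exponent of the no-short-sale benchmark is optimal.

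Finally, let $\mathcal V$ consist of the matrices $Z\Sigma^{\mathrm{co}}Z'+I_N/5$ with diagonal at most one. Here $Z$ is the membership matrix of two equal groups, and $\Sigma^{\mathrm{co}}$ is any positive semi-definite $2\times2$ matrix.

**Theorem 4.** There is an absolute constant $c>0$ such that, for even $N$,
$$\inf_{\widehat w}\sup_{\Sigma\in\mathcal V}E\,\mathrm{Reg}(\widehat w)\ge c\min\{1,N/T\}.$$

A small number of groups thus gives no protection by itself. Some restriction on the core is needed. SSX use separation, and Theorem 1 shows that nesting also suffices.

## 4 Conclusion

Nested latent groups permit forecast combination at a nearly parametric rate, however many groups there are and whether or not they can be recovered. Under the planted clique hypothesis, efficient rules attain only the square root of that rate.

Our assumptions do not contain those of SSX, who allow temporal dependence and an approximate group structure. Extending Theorem 1 in those directions is open. So is the exact power of the logarithm at unrestricted depth.

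## A Technical Appendix

### A.1 Nested Matrices as Electrical Networks

Write $A\in\mathcal T$ as $\sum_Gc_G\mathbf 1_G\mathbf 1_G'$ with positive coefficients. Represent each $G$ by an edge of length $c_G$, hung below the edge of the smallest set that strictly contains it. Label the top of the edge $[N]$ by $0$.

This gives a metric tree with leaves $0,1,\dots,N$, at most $2N$ vertices and distance $d_A$. Every edge ending at a leaf has length at least $1/T$. The entry $A_{ij}\le2$ is the length shared by the paths from $0$ to $i$ and from $0$ to $j$.

Give $A$ a zero row and column indexed by $0$. Identify $u\in\mathbb R^N$ with the *contrast* (zero-sum vector) obtained by appending $u_0=-\sum_{i\ge1}u_i$. From now on $\|u\|_1$ includes $u_0$, and $\delta_x$ is a point mass at $x$.

Treat lengths as resistances. We use the following standard facts (see Lyons and Peres, 2016).

- A signed measure $u$ of total mass zero on the tree defines a flow, equal at each point to the mass below that point. Let $\|u\|_A^2$ be the integral of the squared flow. For contrasts this equals $u'Au$, and
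$$(Au)_i=-\tfrac12\textstyle\sum_l d_A(i,l)u_l+\text{const}. \tag{A.1}$$
- The *energy* of a function $s$ on the tree is the integral of its squared slope. We have $|\int s\,du|\le\|u\|_A\,\mathrm{energy}(s)^{1/2}$.
- For a function $f$ on the leaves, the harmonic extension has the least energy. This energy is $\mathcal E_A(f)=f'L_Af=\sum_{i<l}\omega^A_{il}(f_i-f_l)^2$, with $\omega_{il}^A\ge0$.
- Modulo constant functions, the Laplacian $L_A$ is the inverse of $A$. In particular $\|L_Af\|_A^2=\mathcal E_A(f)$, and $\mathcal E_A^{1/2}$ is the norm dual to $\|\cdot\|_A$.

The optimal weights for $A$ are therefore $w_j=Q(A)\,\omega^A_{0j}\ge0$. For $\Sigma\in\mathcal U$, apply this fact to $\Sigma+\epsilon(I_N+\mathbf 1_N\mathbf 1_N')$ and let $\epsilon\to0$. This shows that (1.1) has a nonnegative solution.

Suppose $\mathcal C$ is nonempty, and fix a reference matrix $B\in\mathcal C$. Put $\|u\|_+:=\|u\|_B+\tau\|u\|_1$. For $A_1,A_2\in\mathcal C$, condition (2.3) gives
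$$\big|\|u\|_{A_1}-\|u\|_{A_2}\big|\le\tau\|u\|_1. \tag{A.2}$$
Hence $|u'(A_1-A_2)u|\le2\tau\|u\|_1\|u\|_+$. Scaling two contrasts to unit $\ell_1$-norm and polarizing yields
$$|z'(A_1-A_2)u|\lesssim\tau\left(\|z\|_1\|u\|_++\|z\|_+\|u\|_1\right). \tag{A.3}$$

### A.2 Windows

Fix $A\in\mathcal T$ and a column $f=A_{\cdot j}$. Identify the path from $0$ to $j$ with $[0,H]$, where $H=A_{jj}$. Then $f_i$ is the point at which leaf $i$ branches off this path.

For $0\le a<b\le H$, the *window* $[a,b]$ is the function $g=\mathrm{clip}(f;a,b)$. A partition of $[0,H]$ writes $f$ as a sum of windows, up to a constant.

Let $\rho_\uparrow(a)$ be the effective resistance from $a$ to the leaves $\{f\le a\}$. It is the minimum of $\|p-\delta_a\|_A^2$ over probability vectors on those leaves, and we let $p$ denote the minimizer. Define $\rho_\downarrow(b)$ and $q$ in the same way from $b$ and $\{f\ge b\}$. Put
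$$R:=\rho_\uparrow(a)+(b-a)+\rho_\downarrow(b)=\|q-p\|_A^2,\qquad J:=\{\{i,l\}:g_i\ne g_l\}.$$
The window is *regular* if $R\ge32\tau^2$ and $\omega^A(J):=\sum_J\omega^A_{il}\le2/R$. It is *short* if $b-a\le32\tau^2$. A *piece* is a window that is regular or short.

**Lemma S1.** Every edge of the path is a piece. Moreover, there is a measure $\Lambda$ on $(0,H)$ with the following properties.

(a) Any $[a,b]$ can be partitioned into at most $1+\Lambda((a,b))/\log2$ pieces.

(b) If $f_l<f_i$, then $\Lambda((f_l,f_i))\le2\log(2NT/\omega^A_{il})$.

(c) Let $0<\eta\le1$. Any closed subinterval of $[1/T,H-1/T]$ can be partitioned into $O(\lambda/\eta^2)$ pieces and at most one further interval $[a,b]$. That interval satisfies $\rho_\uparrow(a)+\rho_\downarrow(b)\le\eta^2(b-a)$.

**Proof.** Let $c(h)$ be the conductance from $h$ to the leaves through the branches that leave the path at $h$. The pairs joining $\{f\le a\}$ to $\{f\ge b\}$ have total $\omega^A$-weight at most the effective conductance $1/R$. Also $\mathcal E_A(\mathbf 1_{\{f=h\}})\le c(h)$. Thus
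$$\omega^A(J)\le1/R+\textstyle\sum_{a<h<b}c(h). \tag{A.4}$$
Since $b-a\le R$, a window is a piece whenever the sum in (A.4) is at most $1/R$. This covers single edges.

Let $\alpha$ and $\beta$ be the harmonic extensions of $\mathbf 1_{\{0\}}$ and $\mathbf 1_{\{j\}}$, restricted to the path. They are convex and piecewise linear, with slopes $\dot\alpha<0<\dot\beta$ that jump at $h$ by $c(h)\alpha(h)$ and $c(h)\beta(h)$. By Ohm's law,
$$\rho_\uparrow(h)=\beta(h)/\dot\beta(h+),\qquad\rho_\downarrow(h)=\alpha(h)/|\dot\alpha(h-)|.$$
Let $\Lambda$ be the measure of increments of the nondecreasing function $\log(\dot\beta/|\dot\alpha|)$.

*Part (a).* By convexity,
$$\frac{\dot\beta(b-)}{\dot\beta(a+)}\ge1+\sum_{a<h<b}c(h)\,(\rho_\uparrow(a)+h-a),\qquad\frac{|\dot\alpha(a+)|}{|\dot\alpha(b-)|}\ge1+\sum_{a<h<b}c(h)\,(\rho_\downarrow(b)+b-h).$$
Multiplying gives $e^{\Lambda((a,b))}\ge1+R\sum_{a<h<b}c(h)$. So a window with $\Lambda((a,b))\le\log2$ is a piece, and a greedy partition proves the claim.

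*Part (b).* Put $a=f_l$ and $b=f_i$. Below $a$, the harmonic extension of $\mathbf 1_{\{f\le a\}}$ is a multiple of $\alpha$. Its current just below $a$ is $\mathcal E_A(\mathbf 1_{\{f\le a\}})\le2NT$, and its current into $\{f\ge b\}$ is at least $\omega^A_{il}$. Hence $\omega^A_{il}\le2NT|\dot\alpha(b-)|/|\dot\alpha(a+)|$. By symmetry, $\omega^A_{il}\le2NT\dot\beta(a+)/\dot\beta(b-)$. Multiply the two bounds.

*Part (c).* On the stated range, $\rho_\uparrow$ and $\rho_\downarrow$ lie in $[1/(2NT),2]$. The Wronskian $\alpha\dot\beta-\dot\alpha\beta=\dot\beta|\dot\alpha|(\rho_\uparrow+\rho_\downarrow)$ is constant, and $\log\beta$ has slope $1/\rho_\uparrow$. So for an open interval $I$ in this range,
$$\Lambda(I)\le2\int_I\frac{dh}{\rho_\uparrow(h)}+O(\lambda). \tag{A.5}$$
The same bound holds with $\rho_\downarrow$.

Over the given subinterval, let
$$h_1:=\min_h\{h+\eta^{-2}\rho_\uparrow(h)\},\qquad h_2:=\max_h\{h-\eta^{-2}\rho_\downarrow(h)\}.$$
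Both resistances are lower semicontinuous, so these extrema are attained, say at $a$ and $b$.

To the left of $h_1$ we have $1/\rho_\uparrow(h)\le\min\{\eta^{-2}/(h_1-h),\,2NT\}$. By (A.5) and part (a), any interval there needs only $O(\lambda/\eta^2)$ pieces. The same holds to the right of $h_2$. If $h_1\ge h_2$, we are done. Otherwise $a\le h_1<h_2\le b$, and
$$\rho_\uparrow(a)+\rho_\downarrow(b)=\eta^2(h_1-a+b-h_2)\le\eta^2(b-a).\qquad\blacksquare$$

**Lemma S2.** Let $g$ be a regular window of $A_1\in\mathcal C$, and let $A_2\in\mathcal C$. Then $\omega^{A_2}(J)\le8/R$. Consequently $\sum_{i<l}\omega^{A_2}_{il}|g_i-g_l|\le8$ and $\|L_{A_2}g\|_1\le16$.

**Proof.** Let $S$ be a nontrivial union of level sets of $g$, and write $E_k:=\mathcal E_{A_k}(\mathbf 1_S)$. Then $E_1\le2/R\le1/(16\tau^2)$.

The contrast $u=L_{A_2}\mathbf 1_S/E_2$ is nonnegative on $S$ and nonpositive elsewhere, and $u'\mathbf 1_S=1$. So $\|u\|_1=2$, and (A.2) gives
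$$E_1^{-1/2}\le\|u\|_{A_1}\le E_2^{-1/2}+2\tau.$$
Hence $E_2\le4E_1$.

Now include each level set in $S$ independently with probability $1/2$. Taking expectations gives $\omega^{A_2}(J)\le4\omega^{A_1}(J)$. The remaining claims follow from $|g_i-g_l|\le R$. ∎

### A.3 The Test Vectors

Every probability vector $p$ on the leaves has a *median* in the tree of $B$. This is a vertex $x$ whose removal leaves components of $p$-mass at most $1/2$. Group the components, dividing any atom at $x$, into two classes of mass at least $1/4$. This writes $p$ as a mixture of probability vectors $p_1,p_2\le4p$ such that no component is charged by both.

For each vertex $x$, let $\mu_x$ be the probability vector on the leaves that minimizes $\|\mu-\delta_x\|_B$.

**Lemma S3.** Take any window $[a,b]$ of $A\in\mathcal C$, and let $x$ and $y$ be medians of its vectors $p$ and $q$. Then
$$\|\mu_x-\delta_a\|_A\lesssim\rho_\uparrow(a)^{1/2}+\tau,\qquad\|\mu_y-\delta_b\|_A\lesssim\rho_\downarrow(b)^{1/2}+\tau.$$

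**Proof.** In the tree of $A$, the flow from $a$ to $p_k$ is pointwise at most four times the flow from $a$ to $p$. By (A.2), $\|p_1-p_2\|_B\le8\rho_\uparrow(a)^{1/2}+2\tau$.

In the tree of $B$, the flows from $x$ to $p_1$ and to $p_2$ use disjoint edges. Therefore $\|p-\delta_x\|_B\le\max_k\|p_k-\delta_x\|_B\le\|p_1-p_2\|_B$. Also $\|\mu_x-p\|_B\le2\|p-\delta_x\|_B$. Apply (A.2) again and add $\|p-\delta_a\|_A$. The proof for $q$ is identical. ∎

**Lemma S4.** There is a set $\mathcal D$ of $(NT)^{O(1)}$ regular windows of members of $\mathcal C$ with the following property. For every regular window $g$ of every $A\in\mathcal C$, some $\tilde g\in\mathcal D$ satisfies $\mathcal E_B(g-\tilde g)\lesssim\tau^2$.

**Proof.** We assign a label to each regular window and show that windows with the same label are close. Let $x,y$ be medians of $p,q$. Let $r$ be the power of two with $r\le R<2r$, so that $16\tau^2\le r\le2$.

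*Step 1: negligible functions.* Call a function $\nu$ on the leaves *negligible* if
$$|u'\nu|\lesssim\tau\left(\|u\|_B+\sqrt r\,\|u\|_1\right)\ \text{for all contrasts }u,\qquad|\mu_x'\nu|\lesssim\tau\sqrt r. \tag{A.6}$$
This notion depends on the window only through $(x,r)$. We apply a bounded number of operations to such functions, so all constants remain absolute.

By (A.2), we may replace $B$ in (A.6) with $A$. By duality, the first condition then says that $\nu=\text{const}+s+\varepsilon$. Here $s$ is a function on the tree of $A$ with energy $O(\tau^2)$ and $s(a)=0$, and $\|\varepsilon\|_\infty\lesssim\tau\sqrt r$. Lemma S3 gives $|\mu_x's|\lesssim\tau\sqrt r$. So the second condition says exactly that the constant can be absorbed into $\varepsilon$.

It follows that sums and absolute values of negligible functions are negligible.

If $\sigma$ takes values $\pm1$ and is constant on the level sets of $g$, then $\sigma\nu$ is also negligible. To see this, let $\pi$ project the tree onto the segment $[a,b]$. The function $\sigma(s-s\circ\pi)$ extends to the tree, vanishes on the segment, and has no more energy than $s$. The remainder $\sigma(s\circ\pi+\varepsilon)$ is uniformly $O(\tau\sqrt r)$.

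*Step 2: a template in the reference tree.* Split $p$ into $p_1,p_2$ and $q$ into $q_1,q_2$ at their medians. In the tree of $A$, every path from $\{f\le a\}$ to $\{f\ge b\}$ contains $[a,b]$. By (A.1), adding a suitable constant to $A(q_m-p_k)$ gives a function $G_{km}$ such that
$$G_{km}\le a\ \text{on }\{f\le a\},\qquad G_{km}=f\ \text{on }\{a<f<b\},\qquad G_{km}\ge b\ \text{on }\{f\ge b\}.$$
Since $\|q_m-p_k\|_A\le4\sqrt R$, inequality (A.3) shows that $B(q_m-p_k)=G_{km}+\nu_{km}+\text{const}$, with $\nu_{km}$ negligible. We choose the constant so that $\mu_x'\nu_{km}=0$.

For every leaf $i$,
$$d_B(i,x)=\max_{k\in\{1,2\}}\sum_lp_k(l)\,[d_B(i,l)-d_B(x,l)].$$
Indeed, the triangle inequality gives "$\ge$", and equality holds for a $p_k$ that does not charge the component of $i$. The same identity holds for $y$ and $q_1,q_2$.

Let $\theta:=\frac12[d_B(\cdot,x)-d_B(\cdot,y)]$. The two identities and (A.1) give, for some constants $\gamma_{km}$,
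$$\theta=\max_k\min_m\,(G_{km}+\gamma_{km}+\nu_{km}).$$
Put $\gamma:=\max_k\min_m\gamma_{km}$. The three properties of $G_{km}$ imply
$$\mathrm{clip}\big(\max_k\min_m(G_{km}+\gamma_{km})-\gamma;\,a,b\big)=g.$$
Maxima, minima and clipping are nonexpansive. So, pointwise,
$$\big|g-a-\mathrm{clip}(\theta-t_1;0,t_2)\big|\le\textstyle\sum_{k,m}|\nu_{km}|,\qquad t_1:=\gamma+a,\quad t_2:=b-a.$$

Since $|\theta|\le2$ and $t_2\le2$, we can move $t_1$ into $[-4,2]$ without changing the left side. Rounding $t_1$ and $t_2$ to multiples of $\tau^2$ adds a negligible constant to the right side. The *label* of $g$ is $(x,y,r,t_1,t_2)$ after rounding. Since $\tau^2\ge1/T$, there are $(NT)^{O(1)}$ labels.

*Step 3: from pointwise bounds to energy.* Let $g$ and $\tilde g$ share a label, and let $J$ and $\tilde J$ be their jump sets. Put $\psi:=(g-a)-(\tilde g-\tilde a)$. By Step 2, $|\psi|\le\nu$ for a negligible $\nu$. Moreover $\psi_i=\psi_l$ for every pair outside $J\cup\tilde J$.

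Let $\sigma$ assign independent random signs to the level sets of $g$. For $\{i,l\}\in J$,
$$(\psi_i-\psi_l)^2\le2(\nu_i^2+\nu_l^2)=2E(\sigma_i\nu_i-\sigma_l\nu_l)^2.$$
By Step 1, each $\sigma\nu$ is negligible. Duality in the tree of $B$ gives $\sigma\nu=\text{const}+s+\varepsilon$, with $\mathcal E_B(s)\lesssim\tau^2$ and $\|\varepsilon\|_\infty\lesssim\tau\sqrt r$. By Lemma S2,
$$\sum_J\omega^B_{il}(\psi_i-\psi_l)^2\lesssim\tau^2+\tau^2r\,\omega^B(J)\lesssim\tau^2.$$
The same argument applies to $\tilde J$, so $\mathcal E_B(\psi)\lesssim\tau^2$. Let $\mathcal D$ contain one window for each label that occurs. ∎

The test vectors in Box 1 are
$$\mathcal Z:=\{L_Bg:g\in\mathcal D\}\cup\{\mu_y-\mu_x:x,y\text{ vertices of the tree of }B\}. \tag{A.7}$$

### A.4 Proof of the Upper Bound

Let $M:=\min\{D,\lambda^3\}$. The weights $\widehat w$ are nonnegative, so their regret is at most one. We may therefore assume that $M\tau$ is smaller than any required absolute constant.

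Adding the noise in Box 1 raises the risk of every weight vector. It raises $Q$ by at most $2/T$, because (1.1) has a nonnegative solution. So it suffices to bound the regret for the perturbed VC matrix. In this subsection $\Sigma$ denotes that matrix. It lies in $\mathcal T$ and has depth at most $D+2$.

**Lemma S5.** With probability $1-O(1/T)$, the matrix $\Sigma$ satisfies (2.3) and (2.4).

**Proof.** We use the matrix deviation inequality of Liaw et al. (2017). For $n$ i.i.d. isotropic vectors $x_t$ with sub-Gaussian norm at most $\kappa$, and a bounded symmetric set $S$, it gives
$$\sup_{v\in S}\Big|\big(n^{-1}\textstyle\sum_t(x_t'v)^2\big)^{1/2}-\|v\|_2\Big|\lesssim\kappa^2\,\dfrac{\mathrm{width}(S)+\xi\,\mathrm{radius}(S)}{\sqrt n}$$
with probability at least $1-2e^{-\xi^2}$, where width means Gaussian width. Take $x_t=\Sigma^{-1/2}e_t$, $S=\{\Sigma^{1/2}u:\|u\|_1\le1\}$ and $\xi=\sqrt\lambda$. The width is $O(\sqrt\lambda)$ and the radius is at most $\sqrt2$. This gives (2.3).

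Now condition on the first half of the sample, which fixes $\mathcal Z$. The $\|\cdot\|_\Sigma$-unit sphere of a span of $m$ test vectors has a $1/2$-net of size $5^m$. Since $\tau\sqrt m\le1$, Bernstein's inequality gives, for each net point $z$ and each $j$,
$$P\big(|((\widehat\Sigma_2-\Sigma)z)_j|>\tau\sqrt m/2\big)\le2\exp(-c_\kappa C_0^2m\lambda).$$
There are $(NT)^{O(m)}$ such events for each $m$, with an exponent that does not depend on $C_0$. A union bound gives (2.4) when $C_0$ is large. ∎

We work on this event from now on. Write $\psi=O_*(t)$ if $|v'\psi|\lesssim t\|v\|_+$ for every contrast $v$. A short window is $O_*(\tau)$, and so is the difference $g-\tilde g$ in Lemma S4. Identities between functions are understood modulo constants.

**Lemma S6.** If $\widehat w_j\ge1/(NT)$, then $(\Sigma-\widetilde\Sigma)_{\cdot j}=O_*(M\tau)$.

**Proof.** The column $\widetilde\Sigma_{\cdot j}$ is a sum of at most $s$ pieces, with $s$ chosen as follows. If $D\le\lambda^3$, take $s=D+2$, which is valid because $\widetilde\Sigma$ has minimal depth. Otherwise take $s$ of order $\lambda$, which is valid by Lemma S1(a,b) and $\omega^{\widetilde\Sigma}_{0j}\ge1/(2NT)$.

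Let $\phi$ be the sum of the regular pieces, so that $\widetilde\Sigma_{\cdot j}=\phi+O_*(s\tau)$. Define
$$f:=\Sigma_{\cdot j},\qquad F:=f-\phi,\qquad u:=L_\Sigma F,\qquad Y:=\|u\|_\Sigma=\mathcal E_\Sigma(F)^{1/2}.$$
It suffices to show that $Y\lesssim M\tau$.

Since $L_\Sigma f=\delta_j-\delta_0$, Lemma S2 gives $\|u\|_1\lesssim s$. Both $\Sigma$ and $\widetilde\Sigma$ satisfy (2.4). So for $z$ in the span of $m\le1/\tau$ test vectors,
$$|z'F|\lesssim(\sqrt m+s)\,\tau\|z\|_+. \tag{A.8}$$

*Step 1: the true column.* We claim that $f$ is a sum of $O(M)$ pieces and a function $g^*$ with
$$\mathcal E_\Sigma(g^*)^{1/2}\le Y/2+O(M\tau). \tag{A.9}$$
If $D\le\lambda^3$, use the edges as pieces and take $g^*=0$. Suppose then that $D>\lambda^3$.

Work on the path from $0$ to $j$ in the tree of $\Sigma$. At a non-vertex point $h$, the harmonic extension $\bar F$ has slope
$$u'\mathbf 1_{\{f>h\}}=1-\sum_{f_l<h<f_i}\omega^\Sigma_{il}(\phi_i-\phi_l).$$
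For each pair with $f_l<f_i$, give the interval $(f_l,f_i)$ the weight $\omega^\Sigma_{il}|\phi_i-\phi_l|$. By Lemma S2, the total weight is at most $8s$. Discard the pairs with $\omega^\Sigma_{il}<1/(8N^2)$, whose total weight is at most $1/4$. By Lemma S1(b), each remaining interval has $\Lambda$-measure $O(\lambda)$.

Call $h$ *crowded* if the remaining intervals that contain it have total weight above $1/4$. Choose a maximal set of crowded points such that no remaining interval contains two of them. It has at most $32s$ elements, and every crowded point shares an interval with one of them. So the crowded points are covered by at most $32s$ open intervals, each of $\Lambda$-measure $O(\lambda)$.

By Lemma S1(a), this cover and the two end intervals of length $1/T$ split into $O(s\lambda)$ pieces. The rest of the path consists of $O(s)$ closed intervals on which $\bar F$ has slope at least $1/2$.

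Apply Lemma S1(c) to each of these with $\eta=c/\sqrt s$, where $c$ is a small absolute constant. This produces $O(s^2\lambda)=O(M)$ pieces and $O(s)$ exceptional intervals. Let $g^*$ be the sum of the exceptional windows.

Consider an exceptional interval $[a,b]$ of length $t$. Lemma S3 supplies $z=\mu_y-\mu_x\in\mathcal Z$ with $\|z-(\delta_b-\delta_a)\|_\Sigma\lesssim\eta\sqrt t+\tau$. In particular $\|z\|_+\lesssim\sqrt t+\tau$. By (A.8),
$$t/2\le\bar F(b)-\bar F(a)\lesssim s\tau(\sqrt t+\tau)+(\eta\sqrt t+\tau)Y.$$
Solving, and using $\sqrt{\tau Y}\le\eta Y+\tau/\eta$, gives $\sqrt t\lesssim\eta Y+s\tau+\tau/\eta$.

The energy $\mathcal E_\Sigma(g^*)$ is at most the total length of the exceptional intervals. Therefore
$$\mathcal E_\Sigma(g^*)^{1/2}\lesssim\sqrt s\,(\eta Y+s\tau+\tau/\eta).$$
Taking $c$ small proves (A.9).

*Step 2: testing the discrepancy.* Replace every regular piece of $f$ and of $\phi$ by its representative in $\mathcal D$. This gives
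$$F=\phi^*+g^*+O_*(M\tau),$$
where $\phi^*$ is a signed sum of $O(M)$ members of $\mathcal D$.

The contrast $z:=L_B\phi^*$ lies in the span of $O(M)$ test vectors, and $\|z\|_1\lesssim M$ by Lemma S2. By (A.9), $\|z\|_B^2=z'\phi^*\lesssim\|z\|_+(Y+M\tau)$. It follows that $\|z\|_+\lesssim Y+M\tau$. We also have $\|u\|_+\lesssim Y+M\tau$.

Since $Bz=\phi^*$ and $\Sigma u=F$, inequalities (A.8) and (A.3) give
$$|u'\phi^*|=|z'F+z'(B-\Sigma)u|\lesssim M\tau(Y+M\tau).$$
Using (A.9) once more,
$$Y^2=u'F\le Y^2/2+O\big(M\tau(Y+M\tau)\big).$$
Hence $Y\lesssim M\tau$. ∎

**Proof of Theorem 1.** Let $w^*$ be optimal for $\Sigma$, and put $v:=\widehat w-w^*$. Then $v'\mathbf 1_N=0$ and $\|v\|_1\le2$. Both $\Sigma w^*$ and $\widetilde\Sigma\widehat w$ are multiples of $\mathbf 1_N$, so
$$\mathrm{Reg}(\widehat w)=\|v\|_\Sigma^2=v'(\Sigma-\widetilde\Sigma)\widehat w=\sum_j\widehat w_j\,v'(\Sigma-\widetilde\Sigma)_{\cdot j}.$$
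The indices with $\widehat w_j<1/(NT)$ contribute $O(1/T)$. By Lemma S6, the others contribute $O\big(M\tau(\|v\|_\Sigma+\tau)\big)$. Thus $\|v\|_\Sigma^2\lesssim M^2\tau^2$. The failure event of Lemma S5 adds $O(1/T)$ to the expectation. ∎

### A.5 Proofs of the Lower Bounds

Theorems 2 and 3 both turn a rule with small regret into a test. Let $a_0,\dots,a_N\ge0$ satisfy
$$a_0=\max_ia_i,\qquad\sum_{i\ge0}a_i\le\tfrac12,\qquad\#\{i:a_i=0\}\ge N/2,\qquad\gamma:=\sum_{i\ge1}a_i^2\ge16/N. \tag{A.10}$$
The matrix $\Gamma_{il}:=\min\{a_i,a_l\}$ is positive semi-definite with trace at most $1/2$.

If $x\sim N(0,I_{N+1}+\Gamma)$, then the variables $e_i:=(x_i-x_0)/2$ have covariances
$$4\Sigma_{il}=1\{i=l\}+1+\min\{a_0-a_i,\,a_0-a_l\}. \tag{A.11}$$
When the $a_i$ take $n$ distinct positive values, $\Sigma\in\mathcal U_{n+2}$. When $n=1$, it has the form (2.2).

Given a rule and $2T$ independent copies of $x$, compute $\widehat w$ from the first $T$ vectors $e_t$. For a threshold parameter $\gamma_0\le1$, *reject* if
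$$\frac1T\sum_{t>T}x_{0t}\sum_{i\ge1}\widehat w_ix_{it}\ge\tfrac14\sqrt{\gamma_0}\,\|\widehat w\|_2.$$

**Lemma S7.** For an absolute constant $c_1>0$, the following hold. If $\Gamma=0$, the test rejects with probability at most $2e^{-c_1T\gamma_0}$. Under (A.10) with $\gamma\ge\gamma_0$, it accepts with probability at most $2e^{-c_1T\gamma_0}+P(\mathrm{Reg}(\widehat w)>\gamma/32)$.

**Proof.** Write $a=(a_1,\dots,a_N)'$, and let $\Gamma_1$ be the corresponding block of $\Gamma$. For weights that sum to one,
$$4w'\Sigma w=1+a_0-2a'w+\|w\|_2^2+w'\Gamma_1w.$$
Take $w_i=a_i$ where $a_i>0$, and spread the remaining weight equally over the other indices. This gives
$$4Q(\Sigma)\le1+a_0-\gamma/2+2/N\le1+a_0-3\gamma/8.$$
So $\mathrm{Reg}(\widehat w)\le\gamma/32$ implies $2a'\widehat w\ge\gamma/4+\|\widehat w\|_2^2\ge\sqrt\gamma\,\|\widehat w\|_2$.

Given $\widehat w$, the summands of the test statistic have mean $a'\widehat w$, which is zero when $\Gamma=0$. Their sub-exponential norm is $O(\|\widehat w\|_2)$. Bernstein's inequality proves both claims. ∎

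**Proof of Theorem 2.** Put
$$\epsilon:=\frac{\log N}{24T},\qquad k_0:=\lceil4/c_1\rceil,\qquad n:=\min\Big\{D-2,\Big\lfloor\tfrac14\log_2\frac{T}{\log N}\Big\rfloor\Big\}.$$
For each $h=0,\dots,n-1$, create $2^hk_0$ hidden units with $a_i^2=\epsilon/(2^{h+1}k_0)$. Set $a_0^2=\epsilon/(2k_0)$ and all other $a_i=0$. Let $k$ be the total number of hidden units.

Then $\gamma=n\epsilon/2$, and the $m$th largest of $a_0^2,\dots,a_N^2$ is at most $\epsilon/m$. When $C$ is large, $k+1\le\min\{N^{1/3},1/(16\epsilon)\}$. So (A.10) holds and $\Sigma\in\mathcal U_D$.

Give each hidden unit its own block of $\lfloor N/k\rfloor$ indices, and place it uniformly and independently in that block. Let $P_1$ be the resulting mixture law of the $2T$ observations, and $P_0$ their law when $\Gamma=0$.

If two independent placements $\Gamma$ and $\tilde\Gamma$ agree on $t$ units, then
$$\mathrm{tr}(\Gamma\tilde\Gamma)\le a_0^2+\sum_{m=2}^{t+1}(2m-1)\frac{\epsilon}{m}\le a_0^2+2\epsilon t.$$
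The eigenvalues of $\Gamma\tilde\Gamma$ lie in $[0,1/4]$, and $t$ is binomial with success probability at most $2k/N$. Gaussian integration gives
$$E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=E\det(I-\Gamma\tilde\Gamma)^{-T}\le Ee^{2T\,\mathrm{tr}(\Gamma\tilde\Gamma)}\le e^{T\epsilon/k_0}\big(1+2kN^{-5/6}\big)^k\le2e^{T\epsilon/k_0}.$$

Suppose some rule has expected regret at most $\gamma/128$ throughout $\mathcal U_D$. Apply Lemma S7 with $\gamma_0=\epsilon/2$. By Markov's inequality, $P_1(\text{reject})\ge1/2$ when $N$ is large. The Cauchy–Schwarz inequality then gives
$$\tfrac14\le2e^{T\epsilon/k_0}\cdot2e^{-c_1T\epsilon/2}\le4N^{-c_1/96}.$$
This is false when $C$, and hence $N$, is large. So the minimax regret is at least $\gamma/128=n\epsilon/256$. ∎

**Proof of Theorem 3.** Suppose such a rule exists. Choose $\beta\in(1/3,1/2)$ with $3\beta-2>-1/2-\epsilon$.

Given a graph on $n$ vertices, let $T=\lfloor(n-1)/3\rfloor$. Take the adjacency block between $2T$ row vertices and $T+1$ other column vertices. A planted clique fills a rectangle $S_1\times S_2$ with ones, and the other entries are independent fair bits. With probability tending to one, both $|S_1|$ and $|S_2|$ lie in $[n^\beta/4,\lceil n^\beta\rceil]$.

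Draw $\chi$ from the chi distribution with $2T$ degrees of freedom, and put $\mu:=\chi/(\sqrt{2T}\log n)$. Outside an event of vanishing probability, $\mu\le2/\log n$. Let $\varphi_\mu$ be the $N(\mu,1)$ density conditioned on $[-4\sqrt{\log n},4\sqrt{\log n}]$. For large $n$, $\varphi_\mu\le2\varphi_0$.

Replace each one by a draw from $\varphi_\mu$, and each zero by a draw from $2\varphi_0-\varphi_\mu$. A fair bit becomes a draw from $\varphi_0$. Up to total variation $o(1)$, the result is $\mu\mathbf 1_{S_1}\mathbf 1_{S_2}'$ plus standard Gaussian noise.

Multiply on the left by an independent Haar orthogonal matrix. The noise remains standard Gaussian and independent of the signal. The vector $\mu\mathbf 1_{S_1}$ becomes $N(0,aI_{2T})$, where $a=|S_1|/(2T\log^2n)$. So, given the clique, the rows are i.i.d. $N(0,I+a\mathbf 1_{S_2}\mathbf 1_{S_2}')$ up to total variation $o(1)$. Without a clique they are i.i.d. $N(0,I)$, up to the same error.

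Let each column in turn play the role of index $0$, and run the test with $\gamma_0:=n^{3\beta-2}/\log^5n$. Declare a clique if any run rejects.

Without a clique, the error probability is at most $2(T+1)e^{-c_1T\gamma_0}+o(1)\to0$. With a clique, consider a run in which index $0$ lies in $S_2$. For large $n$, (A.10) holds with $\gamma=(|S_2|-1)a^2\ge\gamma_0$. By Lemma S7 and Markov's inequality, this run accepts with probability at most $32\,T^{-1/2-\epsilon}/\gamma_0+o(1)\to0$. This contradicts the planted clique hypothesis. ∎

**Proof of Theorem 4.** Let $\epsilon:=\max\{N,T\}^{-1/2}$. Let $s\in\{\pm1\}^N$ satisfy $s_{2i}=-s_{2i-1}$ for all $i$. Generate
$$e_t=\big((\mathbf 1_N-\epsilon s)\xi_t+u_t\big)/\sqrt5,$$
where the scalar $\xi_t$ and the coordinates of $u_t$ are independent standard normal variables. The VC matrix belongs to $\mathcal V$.

For $w=\mathbf 1_N/N+v$ with $v'\mathbf 1_N=0$,
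$$5w'\Sigma w=(1-\epsilon s'v)^2+1/N+\|v\|_2^2.$$
The minimizer is $w^*=\mathbf 1_N/N+bs$, with $b=\epsilon/(1+\epsilon^2N)\ge\epsilon/2$. Moreover $\mathrm{Reg}(w)\ge\|w-w^*\|_2^2/5$.

Even if the $\xi_t$ are revealed, flipping one of the $N/2$ pairs of signs gives a Kullback–Leibler divergence of only $4T\epsilon^2\le4$. Under the uniform prior, any estimator therefore mistakes each pair with probability bounded away from zero. Summing over the pairs, as in Assouad's lemma, gives $E\|\widehat w-w^*\|_2^2\ge cN\epsilon^2=c\min\{1,N/T\}$. ∎
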